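\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\calC{{\cal C}}
\def\calH{{\cal H}}
\def\calR{{\cal R}}
\def\re{{\rm Re}\,}
\def\im{{\rm Im}\,}

\title{\LARGE\bf A Sharp Smoothness Threshold for Observing One-Dimensional Parabolic PDEs from Point Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a fixed finite set of point sensors keeps the unobservability index of a parabolic PDE finite on every space for estimation. The equations are scalar, on an interval, with Dirichlet conditions and constant diffusion. Their lower order terms depend on space and time, with $n$th derivatives bounded by $KM_n^n$, where $M_n\ge e^n$ is nondecreasing. The answer is decided by the series $\sum n^{-2}\log\log M_n$.

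If the series converges, one sensor, placed according to the bounds and the observation time, determines the final state with Lipschitz stability. This holds for the heat equation with every potential in the class, for all solutions of Burgers' equation with every force in the class, and for semilinear equations under a given bound on the solutions and their gradients. If the series diverges, then for every finite set of sensors and every observation time, some potential in the class has a nonzero solution with zero output, and some force in the class has two Burgers solutions with the same output.

For potentials with a large but finite number of bounded derivatives, the worst case time that a well placed sensor needs to observe frequencies up to $s$ is of order $\log\log s$. No finite set of sensors improves this order.
\end{abstract}

\section{Introduction}

In data assimilation, a few fixed sensors are used to estimate a state with infinitely many degrees of freedom. Kang \cite{kang} measures how well this can be done by an unobservability index, defined on a finite dimensional space $W$ of initial states. He proves that the index is consistent under well posed discretization; see also \cite{kxg}. His examples are the heat equation and Burgers' equation with point sensors. Consistency does not tell whether the limiting index is finite. Nor does it tell whether sensors must be added when $W$ is enlarged. These are the questions studied here.

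The difference of two solutions of a nonlinear equation solves a linear equation with coefficients depending on both space and time. We therefore need estimates of the form
\begin{equation}\label{goal}
\|w(T)\|_{L^2}\le C\sum_{i=1}^m\|w(x_i,\cdot)\|_{L^2(0,T)},\qquad w_t=w_{xx}+V(x,t)w .
\end{equation}
For $V=0$ and $m=1$, Dolecki \cite{dolecki} showed that (\ref{goal}) is governed by the Diophantine properties of the sensor position. This argument, like the moment method \cite{fr}, expands the output in a Dirichlet series. No such expansion is available for a general $V(x,t)$. In dimension two or more, no finite set gives such an estimate, even for $V=0$ \cite[Proposition 3.3]{green}.

For bounded $V(x,t)$, observability is known from open sets and from the boundary \cite{fi}. It was recently obtained from all space-time sets of positive measure \cite{zhu,wz}. For nonlinear equations, determining nodes \cite{ft,kukavica}, determining functionals \cite{kkz} and observers with point measurements \cite{rs} recover a trajectory asymptotically, as $t\to\infty$. We know of no earlier proof of (\ref{goal}) for a general class of potentials $V(x,t)$.

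We show that the problem has a sharp smoothness threshold. Suppose that the $n$th derivatives of the coefficients are bounded by $KM_n^n$, with $M_n\ge e^n$ nondecreasing. If
\begin{equation}\label{cond}
\sum_{n=1}^\infty\frac{\log\log M_n}{n^2}<\infty ,
\end{equation}
then one sensor, whose position depends only on these bounds and on $T$, gives (\ref{goal}) for the whole class. The index is then at most $\exp(Cs^2)$ on the first $s$ modes, for every $s$. If (\ref{cond}) fails, then any given finite set of sensors misses some solution completely, for some potential in the class, however small $K$ is and however large $T$ is. Gevrey regularity of any order is thus enough for one sensor, whereas $C^\infty$ regularity is not enough for any finite number. The same threshold holds for the force in Burgers' equation.

Section \ref{sec2} collects examples that restrict what can be true, and Section \ref{sec3} fixes the definitions. Observability from one sensor is proved in Section \ref{sec4}. Section \ref{sec5} constructs invisible solutions and derives the $\log\log s$ law. Semilinear equations are treated in Section \ref{sec6}, and Burgers' equation in Section \ref{sec7}.

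\section{Some issues on point sensors}\label{sec2}

The Burgers example of \cite{kang} is posed on $[0,2\pi]$ with sensors at $\pi/2$, $\pi$ and $3\pi/2$. Its space for estimation contains $\sin2x$. A solution starting from a multiple of $\sin 2x$ stays odd about each sensor, so its output is zero. The index, computed as $11.83$ along the trajectory chosen in \cite{kang}, is therefore infinite along $u=0$. A computation along one trajectory does not certify a set of sensors.

Avoiding such symmetries is not enough. Consider one sensor $x_1\in(0,\pi)$ and the potentials $V=-\sigma\cos x$, $|\sigma|\le K$. By the standard asymptotics \cite{pt}, the Dirichlet eigenfunctions of $\partial_x^2+V$ on $(0,\pi)$ can be normalized to depend continuously on $\sigma$ and to satisfy
$$
\psi_j(x)=\sin jx-\frac{\sigma\sin x}{2j}\cos jx+O(j^{-2})
$$
uniformly. Suppose that $\liminf_j j|\sin jx_1|<\frac K2\sin x_1$. Then, for some large $j$, the value $\psi_j(x_1)$ has opposite signs at $\sigma=\pm K$. It vanishes for an intermediate $\sigma$, and that mode is invisible. A sensor that works for all these potentials must therefore satisfy
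\begin{equation}\label{necessary}
\frac K2\sin x_1\le\liminf_{j\to\infty}j|\sin jx_1|\le\pi ,
\end{equation}
where the second inequality is Dirichlet's approximation theorem. So $x_1/\pi$ must be badly approximable, and $x_1$ must be near the boundary when $K$ is large. The sensor used below is of this kind.

\section{Problem formulation}\label{sec3}

The length of the interval and the diffusion coefficient can be normalized by scaling. On $D_T=[0,\pi]\times[0,T]$ we consider the real equation
\begin{equation}\label{pde}
\begin{array}{l}
u_t=u_{xx}+F(x,t,u,u_x),\qquad u(0,t)=u(\pi,t)=0,\\[2pt]
\calH(u)(t)=(u(x_1,t),\dots,u(x_m,t)),
\end{array}
\end{equation}
where $0<x_1<\dots<x_m<\pi$. The norm of $L^2(0,\pi)$ is written $\|\cdot\|$. Outputs carry the norm $\|\cdot\|_Y$ of $L^2(0,T)$. The linear case is
\begin{equation}\label{lin}
w_t=w_{xx}+V(x,t)w,\qquad w(0,t)=w(\pi,t)=0,
\end{equation}
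with solutions in $C([0,T];L^2)\cap L^2(0,T;H^1_0)$. Put $e_j(x)=\sqrt{2/\pi}\,\sin jx$.

\begin{definition}[\cite{kang}]
Let $W\ne\{0\}$ be a finite dimensional subspace of $H^1_0(0,\pi)$, let $u$ solve (\ref{pde}), and let $\rho>0$. Let $\epsilon$ be the infimum of $\|\calH(\hat u)-\calH(u)\|_Y$ over the solutions $\hat u$ with
$$\hat u(0)-u(0)\in W,\qquad\|\hat u(0)-u(0)\|=\rho .$$
The unobservability index on $W$ is $\rho/\epsilon$.
\end{definition}

For (\ref{lin}), the index is infinite exactly when a nonzero initial state in $W$ has zero output. We call
$$s(W)=\max\{\|g'\|:\ g\in W,\ \|g\|=1\}\ge1$$
the {\it frequency} of $W$. The span of $e_1,\dots,e_s$ has frequency $s$.

\begin{definition}
A scale is a nondecreasing sequence $M=(M_n)_{n\ge1}$ with $e^n\le M_n\le\infty$ and $M_1<\infty$. A continuous real function $g$ belongs to $\calC(M,K)$ if $|g|\le K$ and, whenever $M_n<\infty$, its derivatives of order $n$ exist, are continuous, and are bounded by $KM_n^n$. A potential $V$ belongs to the larger class $\calC_t(M,K)$ if the same conditions hold for the map $t\mapsto V(\cdot,t)\in L^\infty(0,\pi)$.
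\end{definition}

\noindent{\bf Remark}. A Gevrey function on $D_T$ has derivatives bounded by $C^{n+1}n!^\sigma\le Ke^{n^2}$. It therefore lies in $\calC(M,K)$ for some $K$ and every scale. The scale $M_n=\exp(n+\exp(n^\beta))$, $\beta>0$, satisfies (\ref{cond}) if and only if $\beta<1$.\\

\noindent{\bf Remark}. For $r\ge1$ let
$$\nu(r)=\#\{n:\ M_n\le r\}\le\log r .$$
Condition (\ref{cond}) is equivalent to
\begin{equation}\label{integral}
\int_{M_1}^\infty\frac{dr}{r\,\nu(r)\log r}<\infty .
\end{equation}
Both fail if some $M_n$ is infinite. Otherwise, with $\ell_n=\log\log M_n$, the integral equals
$\sum_n(\ell_{n+1}-\ell_n)/n=\sum_n(\ell_{n+1}-\ell_1)/(n(n+1))$.\\

\noindent{\bf Remark}. We pass from final states to initial states by the classical Dirichlet quotient inequalities \cite{bt}. Let $w$ be a strong solution of $w_t-w_{xx}=g$ with Dirichlet conditions and $0\ne w(0)\in H^1_0$. Put $\Lambda=\|w_x\|^2/\|w\|^2\ge1$. As long as $w\neq0$,
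$$
\Lambda'\le\frac{\|g\|^2}{2\|w\|^2},\qquad(\log\|w\|)'\ge-\Lambda-\frac{\|g\|}{\|w\|}.
$$
For (\ref{lin}) with $|V|\le K$, this gives
\begin{equation}\label{back1}
\|w(T)\|\ge e^{-(\Lambda(0)+K+K^2T)T}\|w(0)\| .
\end{equation}
If instead $\|g\|\le\gamma(t)\|w_x\|$, it gives
\begin{equation}\label{back2}
\|w(T)\|\ge e^{-C\Lambda(0)}\|w(0)\| ,
\end{equation}
with $C$ depending only on $T$ and on a bound for $\|\gamma\|_{L^2(0,T)}$.

\section{Observability from one sensor}\label{sec4}

For an integer $q\ge2$, put
\begin{equation}\label{sensor}
x_*=\frac{\pi}{q+\sqrt2}.
\end{equation}
In this section $y(t)=w(x_*,t)$.

\begin{theorem}\label{thm1}
Suppose the scale $M$ satisfies (\ref{cond}), and let $K,T>0$. For every $q\ge q_0(M,K,T)$ there is $C=C(q,K,T)$ such that, for all $V\in\calC_t(M,K)$, every solution of (\ref{lin}) satisfies
\begin{equation}\label{obs}
\|w(T)\|\le C\|w(x_*,\cdot)\|_{L^2(0,T)} .
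\end{equation}
With this sensor, $\rho/\epsilon\le\exp(Cs(W)^2)$ for every $W$.
\end{theorem}

\noindent{\bf Remark}. The class $\calC_t(M,K)$ is invariant under time reversal. By the usual duality, Theorem \ref{thm1} gives the null controllability of $z_t=z_{xx}+Vz+h(t)\delta_{x_*}$ in time $T$, with $h\in L^2(0,T)$ and a cost that is uniform over the class.\\

The proof selects a time at which $w$ is concentrated on $O(N)$ modes around some frequency $k$. Separating these modes in the output costs a factor $e^{CN}$. Replacing $V$ by a Taylor polynomial in time, with $n$ terms, produces an error $k^{-n/2}$. We can therefore afford $N\approx n\log k$. Condition (\ref{cond}) ensures that a time with this degree of concentration exists.

We need five lemmas. The first is an inequality of Tur\'an type with slowly varying amplitudes. Removing one exponential at a time by a first order operator is a classical device; see \cite{nazarov}.

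\begin{lemma}\label{turan}
There are absolute constants $C_0,C_1>0$ with the following property. Let $N\ge1$, and let $J$ be a set of at most $3N$ consecutive integers. Let $\lambda_j$, $j\in J$, be real, with $|\lambda_j|\le3N$ and $|\lambda_i-\lambda_j|\ge|i-j|$. Let $a_j$ be holomorphic with $|a_j-1|\le\frac12$ in a disc $|\tau|<R$, where $R\ge C_0N^2$. Then every sum $h(\tau)=\sum_{j\in J}b_je^{-\lambda_j\tau}a_j(\tau)$ satisfies
$$\max_j|b_j|\le e^{C_1N}\|h\|_{L^2(-1,1)} .$$
\end{lemma}

{\it Proof}. Let $B=|b_l|=\max_j|b_j|$ and $f_j=e^{-\lambda_j\tau}a_j$. Write $g_j=f_j'/f_j=-\lambda_j+\varepsilon_j$. Cauchy's estimate gives $|\varepsilon_j|\le2/R$ for $|\tau|<R/2$.

Suppose that all $|\varepsilon_j|\le\eta\le\frac14$ in some disc, and choose $i\ne l$. The operator $\partial_\tau-g_i$ annihilates $f_i$ and replaces every other $f_j$ by $(g_j-g_i)f_j$. Here $|g_j-g_i|\ge|j-i|/2$. The new function has logarithmic derivative
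$$-\lambda_j+\varepsilon_j+\frac{\varepsilon_j'-\varepsilon_i'}{g_j-g_i}.$$
After the radius is reduced by $N$, we are in the same situation with one function fewer and with $\eta$ replaced by $(1+4/N)\eta$. We repeat this $p=|J|-1<3N$ times. If $C_0$ is large, then at every stage $\eta\le2e^{12}/R\le\frac14$ and the radius is at least $R/2-3N^2>2$.

The function finally obtained from $h$ has modulus at $\tau=0$ at least
$$\frac B2\prod_{i\ne l}\frac{|i-l|}2\ge\frac{B\,p!}{2\cdot4^p}.$$
For an upper bound, start from the unit disc and reduce the radius by $1/(3N)$ at each step. Each operator multiplies the supremum by at most $7N$. Hence
\begin{equation}\label{elim}
B\le2\frac{(28N)^p}{p!}\max_{|\tau|\le1}|h|\le2e^{28N}\max_{|\tau|\le1}|h| .
\end{equation}

Let $H=\max_{|\tau|\le2}|h|\le e^{8N}B$. On $[-1,1]$ we have $|h'|\le H$, and so $|h|^2\le CH\|h\|_{L^2(-1,1)}$. The two constants theorem in the disc $|\tau|<2$, slit along $[-1,1]$, now gives
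$$\max_{|\tau|\le1}|h|\le C\|h\|_{L^2(-1,1)}^\theta H^{1-\theta}$$
with an absolute $\theta\in(0,1)$. Insert this in (\ref{elim}) and solve for $B$. $\square$\\

The next lemma constructs local, complex time versions of the Floquet solutions of \cite{clm}. We need them to be nonzero at the sensor.

\begin{lemma}\label{modes}
Let $q$ be large in terms of $K$, let $k\ge\sqrt q$, and put
$$\Omega=\{t\in\mathbb C:\ |\re t|+|\im t|<k^{-1/2}\}.$$
Let $P$ be a polynomial in $t$ with coefficients in $L^\infty(0,\pi)$, such that $\|P(t)\|_\infty\le3K$ on $\Omega$. For every integer $j\ge k/2$ there are holomorphic maps $\mu_j:\Omega\to\mathbb C$ and $r_j:\Omega\to C[0,\pi]$ such that
$$w_j(t)=\exp\Big(-j^2t+\int_0^t\mu_j\Big)\,(e_j+r_j(t))$$
solves (\ref{lin}) with potential $P$ for real $t\in\Omega$. With an absolute constant $C$,
$$|\mu_j|\le6K,\qquad\|r_j\|\le\frac{CK}k,\qquad|r_j(x_*,t)|\le\frac{|e_j(x_*)|}4,\qquad|e_j(x_*)|\ge\frac1{6j}.$$
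\end{lemma}

{\it Proof}. We first show that
\begin{equation}\label{dioph}
j|\sin jx_*|\ge\tfrac14\qquad\mbox{for }j\ge\sqrt q/2 .
\end{equation}
Let $\alpha=q+\sqrt2$, and let $p$ be the integer nearest to $j/\alpha$. Then $|\sin jx_*|\ge2|j-p\alpha|/\alpha$. If $p=0$, we get $j|\sin jx_*|\ge q/(2\alpha)\ge\frac14$. If $p\ge1$, then $p\alpha\le2j$. Moreover $|j-pq-p\sqrt2|\ge1/(4p)$, since $(j-pq)^2-2p^2$ is a nonzero integer. This proves (\ref{dioph}), and with it the last inequality of the lemma.

We seek $r=r_j$ with $\int re_j\,dx=0$. Put
$$\mu(r)=\int_0^\pi P(e_j+r)e_j\,dx,\qquad g(r)=(P-\mu(r))(e_j+r).$$
Then $\int g(r)e_j\,dx=0$, and the equation to be solved is $r_t-r_{xx}-j^2r=g(r)$. Superscripts will denote sine coefficients. For bounded holomorphic $g:\Omega\to L^2$, define $\Gamma g$ by $(\Gamma g)^j=0$ and
$$(\Gamma g)^l(t)=\int_{t_l}^te^{-(l^2-j^2)(t-t')}g^l(t')\,dt',\qquad l\ne j .$$
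The path is a segment, with $t_l=-k^{-1/2}$ for $l>j$ and $t_l=k^{-1/2}$ for $l<j$. It makes an angle of at most $\pi/4$ with the real axis. The kernel is therefore bounded by $\exp(-j|l-j||t-t'|/\sqrt2)$. The Cauchy--Schwarz inequality in $l$, on each of the two segments, gives
\begin{equation}\label{green}
\begin{aligned}
\sum_{l\ne j}|l-j|^{1/4}|(\Gamma g)^l(t)|
&\le2\sup_\Omega\|g\|\int_0^\infty\Big(\sum_{i\ge1}i^{1/2}e^{-\sqrt2\,jis}\Big)^{1/2}ds\\
&\le\frac Cj\sup_\Omega\|g\| .
\end{aligned}
\end{equation}
Indeed, the integrand is $O((js)^{-3/4})$ for $js\le1$ and decays exponentially for $js\ge1$. In particular, $\Gamma g$ is bounded and holomorphic with values in $C[0,\pi]$.

On the ball $\sup_\Omega\|r\|\le1$, the map $r\mapsto g(r)$ is bounded by $CK$ and has Lipschitz constant $CK$. For large $q$, the map $r\mapsto\Gamma g(r)$ is thus a contraction of this ball. Let $r_j$ be its fixed point and $\mu_j=\mu(r_j)$. The equation for $w_j$ holds coefficient by coefficient, and the first two bounds follow.

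Finally, $|\sin lx_*|\le|\sin jx_*|+(|l-j|x_*)^{1/4}$. By (\ref{green}) and (\ref{dioph}),
$$
\frac{|r_j(x_*,t)|}{|e_j(x_*)|}\le\frac{CK}j\Big(1+\frac{x_*^{1/4}}{|\sin jx_*|}\Big)\le CK\Big(\frac1j+4x_*^{1/4}\Big).
$$
This is at most $\frac14$ for large $q$. $\square$\\

From now on $A=\lceil C_1\rceil+9$, an absolute constant.

\begin{lemma}\label{local}
Let $q$ be large in terms of $K$, and let $k\ge\sqrt q$. Let $n$ be an integer with $4A\le n\le\log k$, and put
$$N=\frac{n\log k}{4A},\qquad I=[t_0-A/k,\ t_0+A/k].$$
Suppose that $V\in C^n(I;L^\infty)$ and $\|\partial_t^iV\|_\infty\le Kk^{i/2}$ for $0\le i\le n$. If a solution of (\ref{lin}) on $I$ satisfies
\begin{equation}\label{conc}
e^{k^2(t-t_0)}\|w(t)\|\le e^N\|w(t_0)\|,\qquad t\in I,
\end{equation}
then $\|w(t_0)\|\le e^{2k}\|y\|_{L^2(I)}$.
\end{lemma}

{\it Proof}. We may take $t_0=0$ and $\|w(0)\|=1$. Note that $k$ is large and $\log k\le N\le\log^2k$. Put $a=A/k$ and $\eta=e^{(1-A)N}$.

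{\it Step 1: a finite sum of modes.} Let $P$ be the Taylor polynomial of $V$ in $t$ at $0$, of degree $n-1$. Then $\|P\|_\infty\le3K$ on $\Omega$. On $I$ we have $\|V-P\|_\infty\le Ke^Ak^{-n/2}=Ke^Ae^{-2AN}$. Hence $f=(V-P)w$ satisfies $e^{k^2t}\|f(t)\|\le\eta$ on $I$.

Choose $k_\pm\in\mathbb Z+\frac12$ with
$$k-N-1<k_-\le k-N,\qquad k+N\le k_+<k+N+1 .$$
Let $J$ be the set of integers between $k_-$ and $k_+$, so that $|J|\le3N$. Let $\Pi_-,\Pi_0,\Pi_+$ be the projections on the sine modes below $J$, in $J$ and above $J$. Lemma \ref{modes} gives
$$\Big(\sum_{j\in J}\|r_j(t)\|^2\Big)^{1/2}\le\frac{CK\sqrt N}k\le\frac19 .$$
Consequently every sum $v=\sum_{j\in J}c_jw_j$ satisfies $\|\Pi_\pm v(t)\|\le\frac18\|v(t)\|$. Also, the constants $c_j$ can be chosen so that $\Pi_0v(0)=\Pi_0w(0)$. With this choice, $z=w-v$ satisfies
$$z_t-z_{xx}=Pz+f,\qquad\Pi_0z(0)=0 .$$

{\it Step 2: the remainder is small.} Put $\beta(t)=\exp\min(k_-^2t,k_+^2t)$ and $\delta=\max_I\beta\|z\|$. Then
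\begin{equation}\label{weight}
e^{-3kN|t|}\le\beta(t)e^{-k^2t}\le e^{-kN|t|}.
\end{equation}
Apply Duhamel's formula to $\Pi_+z$ forward from $-a$, to $\Pi_-z$ backward from $a$, and to $\Pi_0z$ in both directions from $0$. The slope of $\log\beta$ is $k_+^2$ for $t<0$ and $k_-^2$ for $t>0$. Every square of an integer differs from $k_\pm^2$ by at least $k/2$. So in each case the heat propagator from $t'$ to $t$, multiplied by $\beta(t)/\beta(t')$, has norm at most $e^{-k|t-t'|/2}$. It follows that
$$
\delta\le\beta(-a)\|\Pi_+z(-a)\|+\beta(a)\|\Pi_-z(a)\|+\frac6k(3K\delta+\eta).
$$
At $t=\pm a$ we have $\beta\|w\|\le\eta$, by (\ref{conc}) and (\ref{weight}). Moreover,
$$\|\Pi_\pm z\|\le\|w\|+\tfrac18\|v\|\le\tfrac98\|w\|+\tfrac18\|z\| .$$
Thus $\delta\le\frac94\eta+\frac14\delta+\frac6k(3K\delta+\eta)$, which gives $\delta\le6\eta$.

The function $Z=e^{k^2t}z$ solves $Z_t=Z_{xx}+(k^2+P)Z+e^{k^2t}f$. By (\ref{weight}), $\|Z(t)\|\le6e^{(4-A)N}$ for $|t|\le1/k$. The energy identity gives $\int_{-1/k}^{1/k}\|Z_x\|^2dt\le Cke^{2(4-A)N}$. Since $|Z(x_*,t)|^2\le\pi\|Z_x\|^2$ and $k\le e^N$,
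\begin{equation}\label{trace}
\Big(\int_{-1}^1|Z(x_*,\tau/k)|^2d\tau\Big)^{1/2}\le Cke^{(4-A)N}\le e^{(6-A)N}.
\end{equation}

{\it Step 3: the output.} The function $h(\tau)=e^{k\tau}v(x_*,\tau/k)$ has the form in Lemma \ref{turan}, with
$$
b_j=c_je_j(x_*),\quad\lambda_j=\frac{j^2-k^2}k,\quad
a_j(\tau)=\Big(1+\frac{r_j(x_*,\tau/k)}{e_j(x_*)}\Big)\exp\int_0^{\tau/k}\mu_j .
$$
By Lemma \ref{modes}, its hypotheses hold with $R=\sqrt k/2\ge C_0N^2$, and $|c_j|\le12k|b_j|$. Since $1=\|w(0)\|\le\delta+2\sum|c_j|$, we get $1\le e^{2N}\max|b_j|$. Lemma \ref{turan} and (\ref{trace}) then give
$$
1\le e^{(C_1+2)N}\Big(\sqrt k\,e^k\|y\|_{L^2(I)}+e^{(6-A)N}\Big).
$$
By the choice of $A$, the second term contributes at most $e^{-N}\le\frac12$. Since $N\le\log^2k$, the lemma follows. $\square$\\

At low frequencies, a sensor near the boundary acts as a measurement of the flux. We use the boundary observability estimate of Fursikov and Imanuvilov \cite{fi}: if $|V|\le K$, every solution of (\ref{lin}) on $[0,\sigma]$ satisfies
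\begin{equation}\label{bdry}
\|w(\sigma)\|\le C(K,\sigma)\|w_x(0,\cdot)\|_{L^2(\sigma/2,\sigma)} .
\end{equation}

\begin{lemma}\label{low}
Let $|V|\le K$, $\sigma>0$, and let $q$ be large in terms of $K$ and $\sigma$. If a solution of (\ref{lin}) on $[0,\sigma]$ satisfies $\|w(0)\|\le e^{q\sigma}\|w(\sigma)\|$, then
$$\|w(\sigma)\|\le C(K,\sigma)\,q^3\|y\|_{L^2(0,\sigma)} .$$
\end{lemma}

{\it Proof}. Let $\alpha=q+\sqrt2$, $\psi(x)=\cos(\alpha x/2)$ and $E(t)=\int_0^{x_*}\psi w^2dx$. Since $\psi(x_*)=0$, two integrations by parts give
$$E'+2\int_0^{x_*}\psi w_x^2\,dx+\Big(\frac{\alpha^2}4-2K\Big)E\le\frac\alpha2y^2 .$$
Assume $\alpha^2\ge16K$. Use Gronwall's inequality on $[0,\sigma/4]$, and then integrate over $[\sigma/4,\sigma]$. This gives
$$
\int_{\sigma/4}^\sigma\int_0^{x_*/2}(w^2+w_x^2)\,dx\,dt\le C\Big(e^{-q^2\sigma/32}\|w(0)\|^2+q\|y\|^2_{L^2(0,\sigma)}\Big).
$$
Take a cutoff $\chi(x,t)$ that vanishes for $x\ge x_*/2$ and for $t\le\sigma/4$, and equals $1$ for $x\le x_*/4$, $t\ge\sigma/2$. Its derivatives up to order two can be taken $O(q^2)$. Then $\chi w$ solves the Dirichlet heat equation on $(0,\pi)$ with zero initial value and source $(\chi V+\chi_t-\chi_{xx})w-2\chi_xw_x$. The $L^2(0,\sigma;H^2)$ estimate for this problem, the trace theorem and (\ref{bdry}) give
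$$
\|w(\sigma)\|\le Cq^2\Big(e^{-q^2\sigma/64}e^{q\sigma}\|w(\sigma)\|+\sqrt q\,\|y\|_{L^2(0,\sigma)}\Big).
$$
For large $q$ the first term on the right is absorbed. $\square$\\

The last lemma combines the two regimes. It does not assume (\ref{cond}). For $\sqrt q<S\le\infty$ put
\begin{equation}\label{horizon}
N(r)=\frac{\nu(\sqrt r)\log r}{4A},\qquad T_S=4A^2\int_{\sqrt q}^S\frac{dr}{rN(r/2)} .
\end{equation}

\begin{lemma}\label{global}
Suppose $M_{4A}<\infty$, let $\sigma>0$, and let $q$ be large in terms of $M_{4A},K,\sigma$. If $T_S+2\sigma\le T<\infty$ and $V\in\calC_t(M,K)$, then every solution of (\ref{lin}) satisfies
$$\|w(T)\|\le C(q,K,\sigma)\big(\|y\|_{L^2(0,T)}+e^{-S}\|w(0)\|\big).$$
For $S=\infty$ the last term is absent.
\end{lemma}

{\it Proof}. Assume $w(T)\ne0$. Define a nonincreasing function $\kappa$ by
$$t=4A^2\int_{\kappa(t)}^S\frac{dr}{rN(r/2)}\quad(0\le t\le T_S),\qquad\kappa(t)=\sqrt q\quad(t\ge T_S).$$
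Let $\varphi(t)=-\int_t^T\kappa^2$. Since $N(r/2)\le r$,
\begin{equation}\label{phi}
-\varphi(t)\ge4A^2\int_{\sqrt q}^{\kappa(t)}\frac{r\,dr}{N(r/2)}\ge2(\kappa(t)-\sqrt q).
\end{equation}
The function $e^{\varphi(t)}\|w(t)\|$ is continuous on $[0,T]$, with value $0$ at $t=0$ if $S=\infty$. Let $t_0$ be a maximum point, and put $k=\kappa(t_0)<\infty$. Then
\begin{equation}\label{maxpt}
\|w(T)\|\le e^{\varphi(t_0)}\|w(t_0)\|\le e^{2\sqrt q-2k}\|w(t_0)\| .
\end{equation}
Let $I=[t_0-A/k,t_0+A/k]$. We may assume $A/k\le\sigma$. Where $\kappa\le2k$, we have $|(\log\kappa)'|\le N(k)/(4A^2)$ almost everywhere. Since $N(k)/(4Ak)<\log2$, a continuity argument gives
\begin{equation}\label{slow}
\kappa\le2k,\qquad|\varphi''|\le2k^2N(k)/A^2\qquad\mbox{on }I\cap[0,T].
\end{equation}
There are three cases.

Suppose $I\subset[0,T]$. By maximality and (\ref{slow}), for $t\in I$,
$$e^{k^2(t-t_0)}\|w(t)\|\le e^{k^2(t-t_0)+\varphi(t_0)-\varphi(t)}\|w(t_0)\|\le e^{N(k)}\|w(t_0)\| .$$
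Lemma \ref{local} applies with $n=\nu(\sqrt k)$, because $M_i\le\sqrt k$ for $i\le n$. Together with (\ref{maxpt}), it gives $\|w(T)\|\le e^{2\sqrt q}\|y\|_{L^2(0,T)}$.

Suppose $t_0+A/k>T$. Then $t_0-\sigma\ge T_S$, so $\varphi'=q$ on $[t_0-\sigma,t_0]$. Maximality gives $\|w(t_0-\sigma)\|\le e^{q\sigma}\|w(t_0)\|$. The claim follows from Lemma \ref{low} and (\ref{maxpt}).

Suppose $t_0<A/k$. Then $S=\kappa(0)\le2k$ by (\ref{slow}); in particular $S$ is finite. Since $\|w(t_0)\|\le e^{K\sigma}\|w(0)\|$, (\ref{maxpt}) gives $\|w(T)\|\le e^{2\sqrt q+K\sigma}e^{-S}\|w(0)\|$. $\square$\\

{\it Proof of Theorem \ref{thm1}}. By (\ref{integral}), $T_\infty$ is finite and tends to $0$ as $q\to\infty$. Take $q$ so large that $T_\infty\le T/2$ and that Lemma \ref{global} applies with $\sigma=T/4$. The case $S=\infty$ of the lemma is (\ref{obs}). The bound on the index follows from (\ref{obs}) and (\ref{back1}), after $C$ is enlarged. $\square$

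\section{Invisible solutions}\label{sec5}

In this section the sensors $x_1,\dots,x_m$ are arbitrary. Put $x_0=0$, $x_{m+1}=\pi$ and
$$d=\tfrac13\min_i(x_{i+1}-x_i)<1 .$$

\begin{theorem}\label{thm2}
Suppose the scale $M$ does not satisfy (\ref{cond}). For every finite set of sensors and all $K,T>0$, there are a $C^\infty$ potential $V\in\calC(M,K)$ and a real $C^\infty$ solution $w$ of (\ref{lin}) such that
$$w(\cdot,t)\not\equiv0,\qquad w(x_1,t)=\dots=w(x_m,t)=0\qquad(0\le t\le T).$$
In particular, the index is infinite on the line spanned by $w(0)$.
\end{theorem}

We first construct a solution of the free heat equation that stays concentrated near one point for a long time, while its frequency decreases. Copies of it are placed antisymmetrically about the sensors and glued together. The gluing error, divided by the solution, is the potential. This last step is familiar from counterexamples to unique continuation, such as \cite{meshkov}.

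Below, $j_0$ is an integer that is large in terms of $M_1,K,d$, and $j_1>j_0$ is an arbitrary integer. Up to the end of the proof of Lemma \ref{glue}, the constants $c,C>0$ are absolute. For $j\ge j_0$ put
$$\theta_j=\frac{c_1d^2}{j\,\nu(2^{12j})},\qquad m_j=\lfloor2^j\theta_j\rfloor,\qquad c_1=10^{-6}.$$
Since $1\le\nu(2^{12j})\le12j$, we have $m_j\ge2^{j-1}\theta_j\ge1$. Define
$$
p(z)=\prod_{j=j_0}^{j_1}(1+2^{-j}z)^{m_j},\qquad
G(x,t)=\int_{\mathbb R}p(\xi^2)e^{-t\xi^2+ix\xi}\,d\xi .
$$
The function $G$ is holomorphic for $x\in\mathbb C$, $\re t>0$. It is even in $x$, real for real arguments, and satisfies $G_t=G_{xx}$. Let
$$\tau(\lambda)=\frac{p'(\lambda)}{p(\lambda)}=\sum_{j=j_0}^{j_1}\frac{m_j}{2^j+\lambda},\qquad I_*=[\tau(2^{j_1}),\tau(2^{j_0})] .$$
For $t\in I_*$, define $\lambda=\lambda(t)\in[2^{j_0},2^{j_1}]$ by $\tau(\lambda)=t$. We have $\tau(2^{j_0})\ge\frac14\sum\theta_j$ and $\tau(2^{j_1})\le2\max\theta_j\le1$. Therefore
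\begin{equation}\label{length}
|I_*|\ge\frac14\sum_{j=j_0}^{j_1}\theta_j-1 .
\end{equation}

\begin{lemma}\label{packet}
Fix $t\in I_*$. Put $\lambda=\lambda(t)$, $\nu=\nu(\lambda^6)\ge1$ and $H=p(\lambda)e^{-t\lambda}$. Then
\begin{equation}\label{center}
-G_{xx}(0,t)\ge c\lambda H .
\end{equation}
For complex $x,t'$ with $|\im x|\le\lambda^{-1/2}$ and $|t'-t|\le c/\lambda$,
\begin{align}
|G(x,t')|&\le C\sqrt\lambda\,H,\label{all}\\
|G(x,t')|&\le C\sqrt\lambda\,H\lambda^{-14\nu}\qquad\mbox{if }|\re x|\ge d/2 .\label{tail}
\end{align}
The function $\lambda(t')$ extends holomorphically to $|t'-t|\le c/\lambda$, and there $|\lambda(t')-\lambda|\le\lambda/10$.
\end{lemma}

{\it Proof}. Put $\omega=\nu\log\lambda\le6\log^2\lambda$ and $Q=-\tau'(\lambda)=\sum m_j(2^j+\lambda)^{-2}$. We claim that
\begin{equation}\label{Q}
\frac1{4\lambda}\le\lambda Q\le\frac{10c_1d^2}\omega .
\end{equation}
The term $j=j_0$ gives the lower bound. For the upper bound, use $\lambda Q\le\sum\theta_j\min(2^j/\lambda,\lambda/2^j)$. The terms with $2^j\ge\sqrt\lambda$ have $\theta_j\le2c_1d^2/\omega$, so they contribute at most $8c_1d^2/\omega$. The others contribute at most $2c_1d^2/\sqrt\lambda\le2c_1d^2/\omega$.

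For $|z-\lambda|\le\lambda/10$ we have $|\tau'(z)+Q|\le Q/4$. So $\tau$ is injective on this disc, and its image contains the disc of radius $c\lambda Q$ about $t$. With (\ref{Q}), this proves the last assertion.

Since $t=\tau(\lambda)$,
$$
E(z):=\frac{p(z)e^{-tz}}H=\prod_j\big[(1+\zeta_j)e^{-\zeta_j}\big]^{m_j},\qquad\zeta_j=\frac{z-\lambda}{2^j+\lambda}.
$$
For $\sqrt\lambda\le\xi\le\sqrt\lambda+\frac13$, this gives $\log E(\xi^2)\ge-Q(\xi^2-\lambda)^2/2\ge-1$. The integrand in $-G_{xx}(0,t)=H\int\xi^2E(\xi^2)\,d\xi$ is nonnegative, so (\ref{center}) follows.

For the upper bounds we use the inequality
\begin{equation}\label{elem}
\log|1+\alpha+i\beta|-\alpha\le32\beta^2-c\min(\alpha^2,|\alpha|),\qquad\alpha\ge-\tfrac98,\ \beta\in\mathbb R .
\end{equation}
To verify it, put $\mu=\max(1+\alpha,\frac18)\ge|1+\alpha|$. Then $\log|1+\alpha+i\beta|\le\log\mu+32\beta^2$, and $\log\mu-\alpha\le-c\min(\alpha^2,|\alpha|)$ because $\log8>\frac98$.

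Let $\eta\ge0$, with $\eta^2/\lambda$ below a small absolute constant. Take $z=(\xi+i\eta)^2$ with $\xi$ real, and put $X=\re z-\lambda$. Then $X\ge-\frac98\lambda$, $\xi^2\le|X|+2\lambda$ and $(\im z)^2=4\eta^2\xi^2$. Applying (\ref{elem}) to each $\zeta_j$ gives
$$\log|E(z)|\le Q\big[128\eta^2(|X|+2\lambda)-c\min(X^2,\lambda|X|)\big].$$
If $|X|\le\lambda$, the right side is at most $384\eta^2\lambda Q$. If $|X|\ge\lambda$, it is at most $256\eta^2\lambda Q-\frac c2\lambda Q|X|$. By the lower bound in (\ref{Q}), in both cases
$$|E((\xi+i\eta)^2)|\le C\exp\big(384\eta^2\lambda Q-c\xi^2/\lambda\big).$$

By evenness we may assume $\re x\ge0$. Move the line of integration in $G(x,t')$ to $\mathbb R+i\eta$. The Gaussian factor absorbs $e^{-(t'-t)z}$ and $e^{-\xi\,\im x}$, provided the constant in $|t'-t|\le c/\lambda$ is small. Hence
$$|G(x,t')|\le C\sqrt\lambda\,H\exp\big(384\eta^2\lambda Q-\eta\,\re x\big).$$
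The choice $\eta=0$ gives (\ref{all}). The choice $\eta=56\omega/d$ is allowed because $j_0$ is large. For $\re x\ge d/2$, (\ref{Q}) then bounds the exponent by $14\omega-28\omega$. This gives (\ref{tail}). $\square$\\

The next lemma also produces a drift $b$, which will be used for Burgers' equation.

\begin{lemma}\label{glue}
Let $M$ be any scale, and let $0<T\le\frac14\sum_{j=j_0}^{j_1}\theta_j-1$. There are real functions $w,V,b\in C^\infty(D_T)$, with $w$ of Gevrey class $2$, such that:
\begin{enumerate}
\item[(i)] $w_t-w_{xx}=Vw=-(bw)_x$;
\item[(ii)] $w=b=0$ at $x_0,\dots,x_{m+1}$, and $w(\cdot,t)\not\equiv0$, for every $t$;
\item[(iii)] $V$ and $f_0=b_t+bb_x-b_{xx}$ belong to $\calC(M,K)$;
\item[(iv)] $\|w_x(0)\|\le2^{6j_1}\|w(0)\|$.
\end{enumerate}
\end{lemma}

{\it Proof}. By (\ref{length}), it suffices to work on $I_*$ and then translate its left endpoint to $0$.

{\it Step 1: gluing.} List the points $x_i\pm d$, $0\le i\le m+1$, in increasing order as $z_1,\dots,z_{2m+4}$. Consecutive points are at least $d$ apart. Fix a function $\chi$ of Gevrey class $2$ that equals $0$ on $(-\infty,-\frac12]$ and $1$ on $[\frac12,\infty)$. Put
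$$
U(x,t)=\sum_l(-1)^l\,\chi\big(\lambda(t)^2(x-z_{l-1})\big)\,\chi\big(\lambda(t)^2(z_{l+1}-x)\big)\,G_x(x-z_l,t),
$$
where a factor containing $z_0$ or $z_{2m+5}$ is omitted. Let
$$w=U_x,\qquad\calR=U_t-U_{xx}.$$
The function $w$ is of Gevrey class $2$. Between $z_l+\frac12\lambda^{-2}$ and $z_{l+1}-\frac12\lambda^{-2}$,
$$U=(-1)^l\big(G_x(x-z_l,t)-G_x(x-z_{l+1},t)\big).$$
Hence $\calR$ is supported in the strips $|x-z_l|\le\frac12\lambda^{-2}$. Each $x_i$ is the midpoint of two consecutive points $z_l$, and $G_{xx}$ is even. Thus $w(x_i,t)=0$.

We show below that $w$ has no zero in the wider strips $|x-z_l|\le\lambda^{-2}$. Define
$$V=\calR_x/w,\qquad b=-\calR/w$$
in these strips, and $V=b=0$ elsewhere. These functions are smooth, and (i) and (ii) hold.

{\it Step 2: estimates in a strip.} Fix $t$ and $l$. Use the notation of Lemma \ref{packet}, and put $g=|G_{xx}(0,t)|\ge c\lambda H$. Introduce variables $(\hat x,\hat t)$ by
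$$x=z_l+\lambda^{-2}\hat x,\qquad t'=t+\lambda^{-2}\hat t .$$
Call a function {\it admissible} if, for all $n\geq 0$, its derivatives of order $n$ in $(\hat x,\hat t)$ are bounded by $C^{n+1}n!^2$ at the points $\hat t=0$, $-1\le\hat x\le1$. Holomorphic functions with an absolute bound in the polydisc $|\hat x|,|\hat t|<2$ are admissible. By the standard rules for Gevrey classes \cite{rodino}, admissibility is preserved by sums, products, differentiation and composition with $\chi$. It is also preserved by taking the reciprocal of a function of modulus at least $\frac12$.

By (\ref{all}) and Cauchy's estimates, $|G_{xxx}|+|G_{xxt}|\le C\lambda^{5/2}H$ in the polydisc. Therefore
$$G_{xx}(x-z_l,t')=-g\big(1+O(\lambda^{-1/2})\big)$$
there. In the same polydisc, (\ref{tail}) gives $|G_x(x-z_{l\pm1},t')|\le Cg\lambda^{-14\nu}$. The only nonconstant cutoffs in the strip are $\chi(\pm\hat x\lambda(t')^2/\lambda^2)$, and they are admissible by the last assertion of Lemma \ref{packet}. Hence
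$$U=(-1)^lG_x(x-z_l,t')+g\lambda^{-14\nu}U_1$$
with $U_1$ admissible. It follows that $w/g$ is admissible and $|w|\ge g/2$.

The first term of $U$ solves the heat equation, and each derivative in $x$ or $t'$ costs a factor $\lambda^2$. So the functions
$$\lambda^{14\nu-4}b,\qquad\lambda^{14\nu-6}V,\qquad\lambda^{14\nu-8}f_0$$
are admissible. In the original variables, the derivatives of order $n$ of $V$ and $f_0$ at time $t$ are therefore bounded by
\begin{equation}\label{derivs}
C\lambda^{8-14\nu}(Cn^2\lambda^2)^n ,
\end{equation}
where the last factor is $1$ for $n=0$.

If $n\le\nu$, then $n\le6\log\lambda$ and $Cn^2\le\lambda$. So (\ref{derivs}) is at most $C\lambda^{8-11\nu}\le C/\lambda$. If $n>\nu$ and $M_n<\infty$, then $M_n>\lambda^6$ and $n\le\log M_n$. So $Cn^2\lambda^2\le M_n$, and (\ref{derivs}) is at most $CM_n^n/\lambda$. Since $\lambda\ge2^{j_0}$ and $j_0$ is large, (iii) follows.

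Finally, (\ref{all}) and Cauchy's estimates give $|w_x|\le C\lambda^5H$ everywhere. The strip about $z_2=d$ gives $\|w\|\ge cH$. Thus $\|w_x\|\le\lambda^6\|w\|$. At the initial time $\lambda=2^{j_1}$, which proves (iv). $\square$\\

{\it Proof of Theorem \ref{thm2}}. The integral in (\ref{integral}) diverges. By the substitution $r=2^{12s}$ and the integral test, $\sum_{j\ge j_0}\theta_j=\infty$. Apply Lemma \ref{glue} with $j_1$ large. $\square$\\

When (\ref{cond}) fails, observability can only be partial, and the observation time must grow with $W$. We determine the order of this growth for finitely smooth potentials.

Fix the sensors, an integer $n\ge1$ and $K>0$. Consider the potentials $V\in C^n(D_T)$ whose derivatives of orders $0,\dots,n$ are bounded by $K$. Let $\Theta_n(s)$ be the infimum of the times $T$ for which the index of (\ref{lin}) is finite for all these potentials and all $W$ with $s(W)\le s$. If there is no such time, $\Theta_n(s)=\infty$.

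\begin{theorem}\label{thm3}
There are absolute constants $c,C,n_0>0$ such that the following holds. For every finite set of sensors, every $n\ge1$ and every $K>0$,
$$\liminf_{s\to\infty}\frac{\Theta_n(s)}{\log\log s}\ge\frac{cd^2}n .$$
If $n\ge n_0$ and $q$ is large in terms of $K$, the single sensor (\ref{sensor}) satisfies
$$\limsup_{s\to\infty}\frac{\Theta_n(s)}{\log\log s}\le\frac Cn .$$
\end{theorem}

{\it Proof}. Take $M_i=e^i$ for $i\le n$ and $M_i=\infty$ for $i>n$. The set of potentials under consideration contains $\calC(M,Ke^{-n^2})$ and is contained in $\calC_t(M,K)$. Moreover, $\nu(r)=n$ for large $r$.

For the lower bound, apply Lemma \ref{glue} with $Ke^{-n^2}$ in place of $K$ and with $j_1=\lfloor\frac16\log_2s\rfloor$. It gives an invisible initial state of frequency at most $s$ for every $T$ up to
$$\frac14\sum_{j=j_0}^{j_1}\theta_j-1=\frac{c_1d^2}{4n}\log\log s+O(1).$$

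For the upper bound, let $n_0=4A$. Apply Lemma \ref{global} with $\sigma=1$, $S=s^3$ and
$$T=T_S+2=\frac{16A^3}n\log\log s+O(1).$$
A solution with zero output satisfies $\|w(T)\|\le C(q,K)e^{-s^3}\|w(0)\|$. If $0\ne w(0)\in W$ and $s(W)\le s$, this contradicts (\ref{back1}) for large $s$. $\square$

\section{Nonlinear systems}\label{sec6}

In this section, solutions of (\ref{pde}) are classical on $[0,\pi]\times(0,T]$. We write $F=F(x,t,u,p)$.

\begin{theorem}\label{thm4}
Suppose the scale $M$ satisfies (\ref{cond}), and let $K,R,T>0$. For every $q\ge q_0(M,K,R,T)$ there is $C=C(q,M,K,R,T)$ with the following property. If $F\in\calC(M,K)$ on $D_T\times[-R,R]^2$, then any two solutions of (\ref{pde}) with $|u|,|u_x|,|v|,|v_x|\le R$ satisfy
\begin{equation}\label{lip}
\|u(T)-v(T)\|\le C\|u(x_*,\cdot)-v(x_*,\cdot)\|_{L^2(0,T)} .
\end{equation}
\end{theorem}

The coefficients of the equation for $u-v$ depend on the solutions, so we need bounds on their time derivatives. Crude bounds suffice, because (\ref{cond}) is unchanged when $M_n$ is raised to a power that is polynomial in $n$. Let $|\cdot|_\alpha$ and $|\cdot|_{2+\alpha}$ denote the parabolic H\"older norms with $\alpha=\frac12$. The constants below depend only on $M,K,R,T$.

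\begin{lemma}\label{reg}
Under the assumptions of Theorem \ref{thm4}, on $[0,\pi]\times[T/2,T]$,
$$|u|_{2+\alpha}\le C,\qquad|\partial_t^nu|_{2+\alpha}\le M_{n+1}^{Cn^2}\quad(n\ge1).$$
\end{lemma}

{\it Proof}. We use the linear $L^p$ and Schauder estimates for the Dirichlet problem \cite[Chapter IV]{lsu}, with cutoffs in time. Since $|F|\le K$, the $L^p$ estimates bound $|u|_\alpha+|u_x|_\alpha$ for $t\ge T/8$. The Schauder estimates then give $|u|_{2+\alpha}\le C$ for $t\ge T/4$. Applied to difference quotients, they also show that each $U_i=\partial_t^iu$ exists and has finite $|\cdot|_{2+\alpha}$ norm away from $t=0$.

Fix $n$, and let $D_i=[0,\pi]\times[\frac T4(1+\frac in),T]$ for $0\le i\le n$. We prove by induction that
\begin{equation}\label{induct}
|U_i|_{2+\alpha;D_i}\le B^{2i-1}\quad(1\le i\le n),\qquad B=M_{n+1}^{C'n},
\end{equation}
where $C'$ is large and independent of $n$.

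The function $U_i$ vanishes at $x=0,\pi$ and solves
$$(\partial_t-\partial_x^2-F_p\partial_x-F_u)U_i=R_i .$$
Here $R_i$ is a sum of at most $(i+2)!$ terms. Each term is a derivative of $F$ of order at most $i$, evaluated at $(x,t,u,u_x)$, times $l\ge0$ factors of the form $U_{i_h}$ or $\partial_xU_{i_h}$. The indices satisfy $1\le i_h<i$ and $\sum i_h\le i$. In each of the cases $l=0$, $l=1$ and $l\ge2$, we have $\sum(2i_h-1)\le2i-2$. Also $|U_i|_\alpha\le|U_{i-1}|_{2+\alpha}$. The induction hypothesis therefore gives
$$|R_i|_{\alpha;D_{i-1}}+|U_i|_{\alpha;D_{i-1}}\le C^n(n+2)!\,M_{n+1}^{n+1}B^{2i-2}.$$
The Schauder estimate, with a cutoff on a time interval of length $T/(4n)$, bounds $|U_i|_{2+\alpha;D_i}$ by $Cn^2$ times the left side. Since $M_{n+1}\ge e^{n+1}$, we can choose $C'$ so that $Cn^2C^n(n+2)!\,M_{n+1}^{n+1}\le B$. This proves (\ref{induct}). The case $i=n$ is the lemma. $\square$\\

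{\it Proof of Theorem \ref{thm4}}. The difference $w=u-v$ solves $w_t=w_{xx}+bw_x+cw$, where
$$(b,c)=\int_0^1(F_p,F_u)(x,t,v+\theta w,v_x+\theta w_x)\,d\theta .$$
Put $\beta(x,t)=\frac12\int_0^xb(x',t)\,dx'$. Then $e^\beta w$ solves (\ref{lin}) with
$$V=c+\beta_t-\tfrac12b_x-\tfrac14b^2 .$$
By Lemma \ref{reg}, $|V|\le C$ for $t\ge T/2$.

For $n\ge1$, the derivative $\partial_t^nV$ is a sum of at most $(Cn)^{n+1}$ integrals of products. Each product contains at most two derivatives of $F$, of order at most $n+2$. Its other factors, at most $n+1$ in number, have the form $\partial_t^i\partial_x^l(v+\theta w)$ with $i\le n+1$ and $l\le2$. Lemma \ref{reg} gives $|\partial_t^nV|\le M_{n+2}^{Cn^3}$ for $t\ge T/2$.

Thus $V\in\calC_t(M',K')$ on $[T/2,T]$, where $M_n'=M_{n+2}^{Cn^2}$ and $K'$ depend only on $M,K,R,T$. Since
$$\log\log M_n'=\log\log M_{n+2}+2\log n+\log C,$$
the scale $M'$ satisfies (\ref{cond}). Apply Theorem \ref{thm1} to $e^\beta w$ on $[T/2,T]$. As $|\beta|\le\pi KM_1/2$, this gives (\ref{lip}). $\square$

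\section{Example}\label{sec7}

We return to Burgers' equation, now with a known force:
\begin{equation}\label{burgers}
u_t+uu_x=u_{xx}+f(x,t),\qquad u(0,t)=u(\pi,t)=0 .
\end{equation}
For $f\in C^1(D_T)$, each initial state in $H^1_0$ generates a unique strong solution on $[0,T]$, which is classical for $t>0$. For this equation the threshold is exact, and no bound on the solutions has to be assumed.

\begin{theorem}\label{thm5}
Let $M$ be a scale, and let $K,T>0$.
\begin{enumerate}
\item[(a)] Suppose (\ref{cond}) holds and $q\ge q_0(M,K,T)$. Then (\ref{lip}) holds for every $f\in\calC(M,K)$ and every pair of solutions of (\ref{burgers}), with $C=C(q,M,K,T)$. Along every solution $u$, and for every $W$ and $\rho$, the sensor $x_*$ has index
$$\rho/\epsilon\le\exp\big(C's(W)^2\big),$$
where $C'$ depends only on $q,M,K,T,\rho$ and $\|u(0)\|$.
\item[(b)] Suppose (\ref{cond}) fails. For every finite set of sensors there are a $C^\infty$ force $f\in\calC(M,K)$ and two smooth solutions of (\ref{burgers}) that are distinct at every time and have zero output on $[0,T]$.
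\end{enumerate}
\end{theorem}

{\it Proof}. (a) The function $\bar u=(x+1)(t^{-1}+\sqrt K)$ satisfies $\bar u_t+\bar u\bar u_x-\bar u_{xx}\ge K$. The comparison principle and the symmetry $u\mapsto-u(\pi-x,t)$ give
$$|u|\le(\pi+1)(t^{-1}+\sqrt K)$$
for every solution. For $t>T/4$, Duhamel's formula then gives
$$\|u_x(t)\|_\infty\le C(t-T/4)^{-1/2}+C\int_{T/4}^t(t-t')^{-1/2}\big(\|u_x(t')\|_\infty+1\big)dt' ,$$
with $C=C(K,T)$. By the singular Gronwall inequality, $|u|,|u_x|\le R(K,T)$ for $t\ge T/2$. On this range $F=f-up$ belongs to $\calC(M,K+(1+R)^2)$. Theorem \ref{thm4}, applied on $[T/2,T]$, gives (\ref{lip}).

Now let $\hat u$ be a competitor in the definition of $\epsilon$. Put $w=\hat u-u$ and $b=(\hat u+u)/2$. Then
$$w_t-w_{xx}=-(bw)_x,\qquad\|(bw)_x\|\le C\|b_x\|\,\|w_x\| .$$
The energy identity for (\ref{burgers}) bounds $\int_0^T\|b_x\|^2dt$ in terms of $\|u(0)\|,\rho,K,T$. By (\ref{back2}), $\|w(T)\|\ge\rho\exp(-Cs(W)^2)$. Together with (\ref{lip}), this bounds the index.

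(b) As in the proof of Theorem \ref{thm2}, take $w$, $b$ and $f_0$ from Lemma \ref{glue}, with $K/2$ in place of $K$. For $\delta>0$ put $u^\pm=b\pm\delta w$. Since $w_t-w_{xx}+(bw)_x=0$, both functions solve (\ref{burgers}) with the same force
$$f=f_0+\delta^2ww_x .$$
The function $ww_x$ is of Gevrey class $2$ on $D_T$, so $f\in\calC(M,K)$ for small $\delta$. Both solutions vanish at the endpoints and at all sensors. Their difference $2\delta w(t)$ is nonzero for every $t$. $\square$

\section{Conclusions}

For the Dirichlet heat equation with a potential and for the forced Burgers equation on an interval, condition (\ref{cond}) is necessary and sufficient for some finite set of point sensors to keep the unobservability index finite on every $W$, throughout a class $\calC(M,K)$. When the condition holds, one sensor is enough. The sufficiency extends to semilinear equations whose solutions and gradients obey a given bound. For potentials with a large but finite number of derivatives, one sensor still observes every $W$, provided the observation time grows like $\log\log s(W)$. Adding finitely many sensors does not change this order.

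The output is assumed to be recorded continuously in time. The single sensor must have an exact arithmetic position, which is unavoidable by (\ref{necessary}). We do not claim that the bound $\exp(Cs^2)$ on the index is optimal.

\end{document}
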